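# Minimizing Oracle-Structured Composite Functions with Long Undamped Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the sum of a smooth convex function and a structured convex function by proximal steps on a cutting-plane model, with a constant step size and no line search or null steps. With one cut this is the proximal gradient method, which is stable only for steps below $2/L$. We ask how much of this damping the stored cuts can replace. For minorants that are tight at the last two iterates, the limit is exactly $(3+\sqrt{33})/(4L)$. Every standard bundle update that retains the aggregate cut is stable below $(1+\sqrt5)/L$, but no amount of memory gives a dimension-free guarantee at $(3+2\sqrt2)/L$. When the smooth function is quadratic, the limit is exactly $3/L$ for the last two cuts, exactly $4/L$ for the newest cut and the aggregate, and infinite with full memory. The longer steps improve on the worst-case linear rate of the best constant-step proximal gradient method.

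**Keywords:** Composite convex optimization · Bundle methods · Gradient methods with memory · Step size · Stability

## 1 Introduction

The oracle-structured minimization method (OSMM) of Shen, Ali, and Boyd [1] minimizes $h=f+g$, where $f$ is accessed through values and gradients, and $g$ through a convex solver. Each iteration replaces $f$ with a minorant, by default the maximum of the last $M$ cuts. The step is then damped twice, by a trust penalty and by a line search.

The convergence proof in [1] relies on the damping. It assumes that the trust parameter can exceed twice the Lipschitz constant of $\nabla f$, and it gains nothing from $M>1$. Yet old cuts also resist overshooting, since they make the model turn upward near points already visited. Our goal is to measure this effect. We remove the line search and ask how weak the trust penalty can be made.

### 1.1 The undamped iteration

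We study the iteration
$$
x^{k+1}=\operatorname*{argmin}_x\Big(l_k(x)+g(x)+\frac\lambda2\|x-x^k\|^2\Big),\tag{1}
$$
with $\lambda>0$ fixed. This is OSMM with unit line search steps and no curvature estimate. A fixed curvature estimate is covered by a change of coordinates.

**Assumptions.** The function $f:\mathbf R^n\to\mathbf R$ is convex with $L$-Lipschitz gradient, and $g$ is closed, proper, and convex. The sum has a minimizer $x^\star$ with value $h^\star$, and $R=\|x^0-x^\star\|$. Norms are Euclidean. Each $l_k$ is finite and convex, with $l_k\le f$. It is *tight* at $x^k$, meaning $l_k(x^k)=f(x^k)$. We call $\gamma=L/\lambda$ the *normalized step size*.

**Stability.** A rule for choosing the minorants is *stable* at $\gamma$ if
$$
\sum_{k\ge1}\big(h(x^k)-h^\star\big)\le CLR^2
$$
for all problems, dimensions, and starting points, where $C$ depends only on $\gamma$. It *fails* at $\gamma$ if there is a $c>0$ such that, for every $K$, some run has $h(x^k)-h^\star\ge cLR^2>0$ for $k=1,\ldots,K$.

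Since $L$ can always be overestimated, stability passes to smaller $\gamma$ and failure to larger $\gamma$. The *step limit* is the supremum of the stable values. For a family of rules we require every member to be stable.

### 1.2 Minorants

Let $c_j(x)=f(x^j)+\nabla f(x^j)^T(x-x^j)$ be the $j$th cut, and let $v^k=x^{k+1}-x^k$. The optimality condition for (1) is
$$
s^k+q^{k+1}+\lambda v^k=0,\qquad s^k\in\partial l_k(x^{k+1}),\quad q^{k+1}\in\partial g(x^{k+1}).\tag{2}
$$
The *aggregate cut* is $a_k(x)=l_k(x^{k+1})+(s^k)^T(x-x^{k+1})$. It satisfies $a_k\le l_k$.

**Memory $M$.** The default in [1] is $l_k=\max\{c_j\mid \max\{0,k-M+1\}\le j\le k\}$. *Full memory* means $M=\infty$.

**Two-point minorants.** These are arbitrary minorants that are tight at $x^k$ and, for $k\ge1$, at $x^{k-1}$. They include every memory $M\ge2$, with or without additional valid lower bounds on $f$.

**Aggregating rules.** Here $l_0=c_0$ and $l_k=\max\{c_k,m_k\}$, where $m_k$ is convex and $a_{k-1}\le m_k\le l_{k-1}$. Examples are full memory, discarding inactive cuts, and the *two-cut rule* $m_k=a_{k-1}$.

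### 1.3 Step limits

Table 1 states our results. Stability holds strictly below each value, or below the left end of each interval. Failure occurs at each finite value, or at the right end of each interval. The function $g$ is arbitrary in both columns.

**Table 1.** Step limits. The first row is classical. Numerically, $\gamma_2=(3+\sqrt{33})/4\approx2.186$, $1+\sqrt5\approx3.236$, and $3+2\sqrt2\approx5.828$.

| Minorants | Smooth convex $f$ | Convex quadratic $f$ |
|---|---|---|
| Memory $M=1$ | $2$ | $2$ |
| All two-point minorants | $\gamma_2$ | $\gamma_2$ |
| Memory $M=2$ | $[\gamma_2,\ 3]$ | $3$ |
| Memory $3\le M<\infty$ | $[\gamma_2,\ \min\{M+1,\,3+2\sqrt2\}]$ | $[3,\ M+1]$ |
| Two-cut rule; all aggregating rules | $[1+\sqrt5,\ 4]$ | $4$ |
| Full memory | $[1+\sqrt5,\ 3+2\sqrt2]$ | $\infty$ |

**Rates.** In every stable case established here, $x^k$ converges to a minimizer. Below each finite lower bound in the table we also have $h(x^k)-h^\star\le CLR^2/k$.

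Suppose in addition that $\gamma\ge2$ and $f$ is $L/\kappa$-strongly convex. Then for large $\kappa$,
$$
\|x^k-x^\star\|^2\le C\sqrt\kappa\,(1+\tau)^{-k}R^2,\qquad \tau=\frac{2\gamma}{\kappa}\big(1-O(\kappa^{-1/2})\big).\tag{3}
$$
The best constant step for the proximal gradient method has worst-case factor $((\kappa-1)/(\kappa+1))^2$, which corresponds to $\tau\approx4/\kappa$. The two-cut rule therefore improves the exponent by a factor approaching $1.618$, or $2$ for quadratic $f$, with one gradient evaluation per step.

**Contribution.** To our knowledge, these are the first dimension-free guarantees for (1) with a constant step of $2/L$ or more. They show that a second cut always permits longer steps. On general smooth problems, all further cuts together add at most a constant factor. On quadratic problems, full memory makes damping unnecessary for stability. We have not determined the exact limits for the entries given as intervals.

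## 2 Basic inequalities

We divide $h$, $l_k$, and $\lambda$ by $L$, so from now on $L=1$ and $\lambda=1/\gamma$. When proving stability we may assume $\gamma\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$.

### 2.1 Model error

Let $D(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)$. We use the standard bounds [2, Theorem 2.1.5]
$$
\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le D(x,y)\le\tfrac12\|x-y\|^2.
$$
Define
$$
d_k=D(x^{k+1},x^k),\qquad d_k'=D(x^k,x^{k+1}),\qquad G_k=\|\nabla f(x^{k+1})-\nabla f(x^k)\|.
$$
Since $d_k+d'_k\le G_k\|v^k\|$, we have
$$
d'_k\ge\tfrac12G_k^2,\qquad d_k\le G_k\|v^k\|-\tfrac12G_k^2.\tag{4}
$$
When $f$ is quadratic, $D$ is symmetric and $d_k'=d_k$.

The *model error* is $\epsilon_k=f(x^{k+1})-l_k(x^{k+1})\ge0$. A minorant that is tight at $x^j$ has $\nabla f(x^j)$ as its subgradient there, so it dominates $c_j$. It follows that
$$
\epsilon_k\le d_k\le\tfrac12\|v^k\|^2,\qquad \epsilon_k\le\tfrac12\|v^{k-1}+v^k\|^2,\tag{5}
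$$
where the last inequality is for two-point minorants.

Let $E_k=f-a_k\ge0$. Substituting (2) and using the subgradient inequality for $g$ gives, for every $x$,
$$
E_k(x)\le h(x)-h(x^{k+1})+\epsilon_k+\lambda(v^k)^T(x-x^{k+1}).\tag{6}
$$

### 2.2 Distance to the solution

Write $\Delta_k=h(x^k)-h^\star$ and $r_k=\|x^k-x^\star\|$. Taking $x=x^\star$ in (6) gives
$$
\Delta_{k+1}+E_k(x^\star)+\tfrac\lambda2r_{k+1}^2\le\tfrac\lambda2r_k^2+\epsilon_k.\tag{7}
$$
By (5) and (7), stability follows once we know that
$$
\textstyle\sum_{k\ge0}\|v^k\|^2\le CR^2.\tag{8}
$$
In that case (7) also shows that the distance to each minimizer converges. Every cluster point is a minimizer, so $x^k$ converges.

We will need a crude growth bound as well:
$$
l_k\ge c_j\quad\Longrightarrow\quad r_{k+1}\le r_k+(2\gamma+1)r_j.\tag{9}
$$
To see this, use $-\nabla f(x^\star)\in\partial g(x^\star)$ to get
$$
\epsilon_k-\Delta_{k+1}\le h^\star-c_j(x^{k+1})-g(x^{k+1})\le\tfrac12r_j^2+r_jr_{k+1}.
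$$
Then (7) gives $(r_{k+1}-\gamma r_j)^2\le r_k^2+(\gamma+\gamma^2)r_j^2$, which implies (9).

### 2.3 Energies

We call a sequence $\Phi_k$, $k\ge1$, an *energy* if
$$
c\Delta_{k+1}\le\Phi_k\le C\big(\Delta_k+\Delta_{k+1}+\|v^k\|^2\big),\qquad \Phi_k\le\Phi_{k-1}-c\|v^k\|^2\quad(k\ge2).\tag{10}
$$
An energy implies stability. Indeed, (9) with $j=k$ bounds $\|v^0\|$ and $\|v^1\|$ by $CR$, and (7) then gives $\Phi_1\le CR^2$. Summing the last inequality in (10) yields (8).

It follows that $\sum_k\Phi_k\le CR^2$. Since $\Phi_k$ is nonincreasing, we get $\Delta_k\le CR^2/k$. The linear rate (3) is derived from (10) in §A.2.

### 2.4 Related work

The limit $2/L$ for the proximal gradient method is classical [3]. Iteration (1) with full memory is the proximal cutting-plane method [4]. With limited memory it is the gradient method with memory of Nesterov and Florea [5], extended in [6,7]. These last papers are the closest to ours. Their guarantees use steps of order $1/L$ or a line search, and in the worst case are of the same order as those without memory. Similar models appear inside decentralized and momentum methods [8,9].

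The aggregate cut goes back to Kiwiel [10]. Proximal bundle methods converge for every $\lambda$ [11,12], and can provably benefit from more cuts under piecewise smoothness [13]. They use null steps to hold the center fixed until the model is accurate, whereas (1) always moves. Asi and Duchi [14] showed that better models stabilize stochastic proximal methods, and (9) is in the spirit of their bounds.

Momentum [2] and nonconstant step schedules [15] improve the order of dependence on $\kappa$, which (3) does not. Our question concerns the stability of a fixed iteration.

Three of our tools are borrowed. Cycles on roots of unity were used for the heavy-ball method in [16]. Hard functions whose gradient is a projection appear, for example, in [17]. Testing an evolution equation against a Hilbert transform, as we do in §A.1, is a device from parabolic theory [18].

## 3 Convergence

We now construct an energy for each finite lower bound in Table 1. Throughout this section $k\ge2$, $u=v^{k-1}$, and $v=v^k$. The upper bound on $\Phi_k$ in (10) will be evident in each case.

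### 3.1 Two-point minorants

We show that every two-point minorant is stable when $\lambda^2+\lambda>2/3$, which is the same as $\gamma<\gamma_2$. In this range $1/3<\lambda\le1/2$.

**A test point.** Let $\theta=1/3+\lambda$ and
$$
y=\tfrac13x^{k-1}+\theta x^k+(\tfrac13-\lambda)x^{k+1}.
$$
Write $\bar f$ and $\bar g$ for the same affine combination of the values of $f$ and $g$ at these three points. We have
$$
y-x^{k+1}=-\tfrac13u-(\tfrac23+\lambda)v,\qquad y-x^{k-1}=\tfrac23u+(\tfrac13-\lambda)v.
$$
Since $c_{k-1}$ is affine and $\lambda>1/3$, smoothness gives
$$
f(y)\le c_{k-1}(y)+\tfrac12\|y-x^{k-1}\|^2\le\bar f-\theta d_{k-1}+\tfrac12(\lambda-\tfrac13)\|u+v\|^2+\tfrac12\|y-x^{k-1}\|^2.
$$
For a lower bound, note that $y-x^{k+1}$ is a nonnegative combination of $x^{k-1}-x^{k+1}$ and $x^k-x^{k+1}$. So $(q^{k+1})^T(y-x^{k+1})\le\bar g-g(x^{k+1})$, and (2) gives
$$
f(y)\ge a_k(y)\ge h(x^{k+1})-\bar g-\epsilon_k-\lambda v^T(y-x^{k+1}).
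$$
Finally, we average the three bounds in (5), with weights $\theta$, $5/9-\lambda$, and $1/9$:
$$
\epsilon_k\le\theta d_k+\tfrac12(\tfrac59-\lambda)\|v\|^2+\tfrac1{18}\|u+v\|^2.
$$
When the last three displays are combined, the terms in $u^Tv$ cancel, leaving
$$
\begin{aligned}
\tfrac13(\Delta_{k+1}-\Delta_{k-1})+\theta(\Delta_{k+1}-\Delta_k)\le{}&\theta(d_k-d_{k-1})+(\tfrac\lambda2+\tfrac19)\|u\|^2\\
&+(\tfrac29-\lambda-\tfrac{\lambda^2}2)\|v\|^2.
\end{aligned}
$$

**The energy.** Define
$$
\Phi_k=\theta\Delta_{k+1}+\tfrac13(\Delta_k+\Delta_{k+1})-\theta d_k+(\tfrac\lambda2+\tfrac19)\|v^k\|^2.
$$
The inequality above says that
$$
\Phi_k\le\Phi_{k-1}-\tfrac12\big(\lambda^2+\lambda-\tfrac23\big)\|v^k\|^2.
$$
It remains to bound $\Phi_k$ from below. If $z$ is the midpoint of $x^k$ and $x^{k+1}$, then
$$
\Delta_k+\Delta_{k+1}\ge D(x^k,z)+D(x^{k+1},z)\ge G_k^2/4.
$$
Together with (4), this gives
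$$
\Phi_k-\theta\Delta_{k+1}\ge(\tfrac\theta2+\tfrac1{12})G_k^2-\theta G_k\|v^k\|+(\tfrac\theta2-\tfrac1{18})\|v^k\|^2.
$$
The right-hand side is nonnegative, because its discriminant is $(1-3\theta)/54<0$. So $\Phi_k$ is an energy.

### 3.2 Aggregating rules

We show that every aggregating rule is stable for $\gamma<1+\sqrt5$, and for $\gamma<4$ when $f$ is quadratic.

**Splitting the aggregate.** Suppose $l_k=\max\{c_k,m_k\}$ with $m_k$ convex and $m_k\le l_{k-1}$. By the subdifferential rule for a maximum, $a_k\le wc_k+(1-w)m_k$ for some $w\in[0,1]$. Hence
$$
E_k(x^k)\ge(1-w)\epsilon_{k-1},\qquad E_k(x^{k-1})\ge wd'_{k-1}.
$$
Applying (6) at these two points, we obtain
$$
(1-w)\epsilon_{k-1}\le\Delta_k-\Delta_{k+1}+\epsilon_k-\lambda\|v\|^2,\tag{11}
$$
$$
wd'_{k-1}\le\Delta_{k-1}-\Delta_{k+1}+\epsilon_k-\lambda v^T(u+v).\tag{12}
$$

**The energy.** For an aggregating rule $l_k\ge a_{k-1}$. So (6), at iteration $k-1$, gives
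$$
\epsilon_k\le E_{k-1}(x^{k+1})\le\Delta_{k+1}-\Delta_k+\epsilon_{k-1}+\lambda u^Tv.
$$
Adding this to (12) removes the cross term:
$$
wd'_{k-1}\le\Delta_{k-1}-\Delta_k+\epsilon_{k-1}-\lambda\|v\|^2.\tag{13}
$$
For $\beta\ge1$, define
$$
\Phi_k=\Delta_{k+1}+\beta\Delta_k-\epsilon_k+\tfrac\beta2\|v^k\|^2.
$$
By (5), $\Phi_k\ge\Delta_{k+1}$. Adding (11) to $\beta$ times (13) gives
$$
\Phi_k-\Phi_{k-1}\le\psi-\tfrac\beta2\|u\|^2-\big((1+\beta)\lambda-\tfrac\beta2\big)\|v\|^2,
$$
where
$$
\psi=\max\{\beta\epsilon_{k-1},\ (1+\beta)\epsilon_{k-1}-\beta d'_{k-1}\}.
$$
We therefore have an energy provided $\psi\le(\beta/2)\|u\|^2$ and $\gamma<2(1+\beta)/\beta$.

If $f$ is quadratic, then $d'_{k-1}\ge\epsilon_{k-1}$. In this case $\beta=1$ works, and the condition is $\gamma<4$.

In general, (4) and (5) give
$$
(1+\beta)\epsilon_{k-1}-\beta d'_{k-1}\le(1+\beta)G_{k-1}\|u\|-\tfrac{1+2\beta}2G_{k-1}^2\le\frac{(1+\beta)^2}{2(1+2\beta)}\|u\|^2.
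$$
The last coefficient equals $\beta/2$ when $\beta=(1+\sqrt5)/2$, and the condition is then $\gamma<1+\sqrt5$.

### 3.3 Memory with a quadratic oracle

We show that when $f$ is quadratic, every memory $M\ge2$ is stable for $\gamma<3$.

Inequalities (11) and (12) apply, with $m_k$ the maximum of the older stored cuts. Their left-hand sides sum to at least $\epsilon_{k-1}$, since $d'_{k-1}=d_{k-1}\ge\epsilon_{k-1}$. By (5),
$$
v^T(u+v)=\tfrac12\big(\|v\|^2-\|u\|^2+\|u+v\|^2\big)\ge\tfrac12\big(\|v\|^2-\|u\|^2\big)+\epsilon_k.
$$
Define
$$
\Phi_k=2\Delta_{k+1}+\Delta_k-\epsilon_k+\tfrac\lambda2\|v^k\|^2.
$$
Adding (11) and (12) gives
$$
\Phi_k-\Phi_{k-1}\le(1-\lambda)\epsilon_k-\lambda\|v\|^2\le-\tfrac12(3\lambda-1)\|v\|^2.
$$
For the lower bound, evaluate $h$ at $(1-\lambda)x^{k+1}+\lambda x^k$. Since $f$ is quadratic and $g$ is convex,
$$
(1-\lambda)\Delta_{k+1}+\lambda\Delta_k\ge\lambda(1-\lambda)d_k.
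$$
Dividing by $\lambda$ and using (5), we get $\Phi_k\ge(3-\gamma)\Delta_{k+1}$. So $\Phi_k$ is an energy.

With full memory, stability holds for every $\gamma$. This needs an argument that uses many time scales at once, which we give in §A.1.

## 4 Examples of failure

These examples give the upper bounds in Table 1. Each starts from a single point, with no stored cuts. The subproblem in (1) is strongly convex, so it is enough to check (2).

We use the following fact repeatedly. For $f(x)=\|x\|^2/2$, the tangent at $y$ is $f(x)-\|x-y\|^2/2$. The active cuts at $x$ are thus those from the nearest points.

### 4.1 A triangle

**Problem instance.** Take $f(x)=\|x\|^2/2$ on $\mathbf R^2$, $g=0$, and $\gamma=\gamma_2$. Let $x^k$ be the unit vector at angle $2\pi k/3$. Let $l_k$ be the maximum of the memory-two minorant and the tangent at $y^k=\lambda(x^k-x^{k+1})$.

**Results.** We have
$$
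\|x^{k+1}-y^k\|^2=1+3\lambda+3\lambda^2=3,
$$
which is also the squared distance from $x^{k+1}$ to $x^k$ and to $x^{k-1}$. So the extra tangent is active at $x^{k+1}$, and (2) holds with $s^k=y^k$. The method cycles, and the limit $\gamma_2$ is exact.

By §3.3, the memory-two minorant alone is stable at this step size. Adding a valid lower bound has destroyed stability.

### 4.2 A cycle on the line

**Problem instance.** Take $f(x)=x^2/2$, $g=0$, $\gamma=4$, and $x^0=1$, with the two-cut rule.

**Results.** The first step gives $x^1=-3$ and $a_0=c_0$. The second stops at the kink of $\max\{c_0,c_1\}$, so $x^2=-1$ and $a_1(x)=-x/2-2$.

The cuts $c_2(x)=-x-1/2$ and $a_1$ agree at $x=3$, where (2) holds with $s^2=-1$. So $x^3=3$ and $a_2=c_2$. This is the mirror image of the state after the first step, and the iterates repeat $1,-3,-1,3$ forever.

### 4.3 A simplex

**Problem instance.** Let $M<\infty$ and $\gamma=M+1$. Write $x=(\xi,w)\in\mathbf R^{M+1}\times\mathbf R$, and take $f(x)=\|\xi\|^2/2$. Let $\xi^k$ run cyclically through the $M+1$ vertices of a regular simplex centered at zero. The function $g$ serves only to lead the method into this cycle, and is given in §A.3.

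**Results.** All stored points are equally far from $\xi^{k+1}$, so all stored cuts are active. For $k\ge M-1$ they come from every vertex except $\xi^{k+1}$. The vertices sum to zero, so
$$
\lambda(\xi^k-\xi^{k+1})=\frac1{M+1}\Big(\xi^k+\sum_{j=k-M+1}^k\xi^j\Big).
$$
This is a convex combination of the active gradients, as (2) requires. So memory $M$ fails at $\gamma=M+1$, even for quadratic $f$.

### 4.4 An example for every memory

**Problem instance.** Let $\rho=\sqrt2-1$ and $\gamma=1/\rho^2=3+2\sqrt2$. Choose unit vectors $p_0,\ldots,p_K\in\mathbf R^{K+1}$ with
$$
p_i^Tp_j=(-\rho)^{|i-j|}.
$$
They exist because this is the covariance matrix of a first-order autoregression. Let $\mathcal P$ be the convex hull of these vectors and zero, and take
$$
f(x)=\max_{p\in\mathcal P}\big(p^Tx-\tfrac12\|p\|^2\big),\qquad g=0,\qquad x^0=(2+\sqrt2)p_0.
$$
The function $f$ is convex, and $\nabla f$ is the projection onto $\mathcal P$, so $L=1$. Its minimum value is $0$, attained at $x^\star=0$.

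**Results.** We claim that for every $M\ge2$, including $M=\infty$, the iterates are
$$
x^{k+1}=x^k-\gamma s^k,\qquad s^0=p_0,\qquad s^k=\frac{p_k+\rho p_{k-1}}{1+\rho}\quad(k\ge1).
$$
For $k\ge1$, the product $p_j^Ts^k$ is zero if $j<k$, and equals $(1-\rho)(-\rho)^{j-k}$ if $j\ge k$. Also $x^1=-p_0/\rho$ and $1-\gamma(1-\rho)=-1/\rho$. Induction on $i\ge1$ therefore gives
$$
p_j^Tx^i=\begin{cases}(-\rho)^{j-i}&j\ge i,\\-1/\rho&j<i.\end{cases}\tag{14}
$$
So $(x^i-p_i)^Tp_j$ is zero for $j\ge i$ and negative for $j<i$. This shows that $p_i$ is the projection of $x^i$ onto $\mathcal P$. The same holds for $i=0$, because $\mathcal P$ lies in the unit ball.

The cuts are thus $c_j(x)=p_j^Tx-1/2$. By (14), all of $c_0,\ldots,c_k$ take the same value at $x^{k+1}$. Hence $s^k\in\partial l_k(x^{k+1})$, which proves the claim.

Since $R^2=2\gamma$, we conclude that
$$
h(x^k)-h^\star=\tfrac12=\tfrac14\lambda R^2,\qquad k=1,\ldots,K.
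$$
With $K=\infty$ and $\mathcal P$ the closed convex hull, the same construction gives a single problem in $\ell^2$ on which the error stays constant forever.

## A Appendix

### A.1 Proof that full memory is stable for quadratic $f$

Let $A$ be the Hessian of $f$, so $0\preceq A\preceq I$. Write $\langle y,z\rangle=y^TAz$ and $|z|^2=\langle z,z\rangle$. Let $z_k=x^{k+1}$ and $S_N=\sum_{k=0}^N\|v^k\|^2$. We must prove (8).

Fix an integer $T$, depending only on $\gamma$, such that $H=\sum_{m=1}^T1/m\ge26\gamma$.

Since $l_k\ge c_0$, (9) gives $r_k\le(1+(2\gamma+1)k)R$. This has two consequences. First, $S_N=O(N^3)$. Second, by (5) and (7), the quantities $\|v^k\|^2$, $\epsilon_k$, and $\Delta_{k+1}$ are at most $CR^2$ for $k\le T$.

**Two inequalities for each pair of iterates.** The aggregate $a_k$ is a convex combination of cuts $c_j$ with $|x^j-z_k|^2=2\epsilon_k$. Let $e_k$ be the same combination of the vectors $x^j-z_k$. Then $|e_k|\le\|v^k\|$, and
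$$
F(k,i):=E_k(z_i)-\epsilon_k=\tfrac12|z_i-z_k|^2-\langle e_k,z_i-z_k\rangle.
$$
By (6), for all $i$ and $k$,
$$
F(k,i)\le h(z_i)-h(z_k)+\lambda(v^k)^T(z_i-z_k).\tag{15}
$$
Let $i>k$. Adding (15) for $(k,i)$ and for $(i,k)$, and using Young's inequality, gives
$$
|z_i-z_k|^2\le|e_i-e_k|^2-2\lambda(v^i-v^k)^T(z_i-z_k).\tag{16}
$$
Full memory gives $l_i\ge a_k$, so $F(k,i)\ge\epsilon_i-\epsilon_k$. Subtracting (15) for $(i,k)$, we get
$$
J_i-J_k+\lambda(v^i)^T(z_i-z_k)\le\langle e_k+e_i,z_k-z_i\rangle,\tag{17}
$$
where $J_k=\Delta_{k+1}+\epsilon_k\ge0$. The terms $|z_i-z_k|^2/2$ have canceled. This is where we use the symmetry of $D$.

**Summing over time.** Take $N\ge T$, $1\le m\le T$, and $i=k+m$. With $b_k=z_{k+m}-z_k$, we have
$$
2(v^i-v^k)^Tb_k=2(b_k-b_{k-1})^Tb_k\ge\|b_k\|^2-\|b_{k-1}\|^2.
$$
So summing (16) over $k$ yields
$$
\sum_{k=0}^N|z_{k+m}-z_k|^2\le4S_{N+T}+CR^2.\tag{18}
$$

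Next we multiply (17) by $1/m$ and sum over $k$ and $m$. The terms in $J$ telescope, and contribute at least $-CR^2$. For the remaining term on the left,
$$
2(v^{k+m})^T(z_{k+m}-z_k)=\|v^{k+m}\|^2+\|z_{k+m}-z_k\|^2-\|z_{k+m-1}-z_k\|^2.
$$
The last two terms have a nonnegative sum against the decreasing weights $1/m$. Therefore
$$
\frac{\lambda H}2S_N\le\sum_{m=1}^T\frac1m\sum_{k=0}^N\langle e_k+e_{k+m},z_k-z_{k+m}\rangle+CR^2.\tag{19}
$$

**Bounding the double sum.** Keep $z_k$ and $e_k$ for $0\le k\le N$. Outside this range, extend $z$ by its end values and $e$ by zero, and call the results $\tilde z$ and $\tilde e$.

Replace the sums over $k$ in (18) and (19) by sums over all integers, using the extended sequences. This changes only terms within $T$ of the two ends. Each such term is bounded by a constant times a sum of nearby values $\|v^j\|^2$. The total change is thus at most $CB$, where
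$$
B=R^2+S_{N+T}-S_{N-T}.
$$
The double sum in (19) becomes $\sum_k\langle\tilde e_k,W_k\rangle$, with
$$
W_k=\sum_{m=1}^T\frac{\tilde z_{k-m}-\tilde z_{k+m}}m.
$$

We claim that for $|\omega|\le\pi$,
$$
\Big(\sum_{m=1}^T\frac{\sin m\omega}m\Big)^2\le\frac8T\sum_{m=1}^T2(1-\cos m\omega).\tag{20}
$$
If $|\omega|\le\pi/T$, the left-hand side is at most $T^2\omega^2$, and $2(1-\cos m\omega)\ge4m^2\omega^2/\pi^2$. This proves (20), since $32>3\pi^2$.

Otherwise $\sum_{m=1}^T\cos m\omega\le\pi/(2|\omega|)\le T/2$, so the right-hand side is at least $8$. The left-hand side is at most $4$, by the classical bound of $2$ on these partial sums. This proves the claim.

The increments of $\tilde z$ have finite support. Parseval's identity, (20), and (18) give
$$
\sum_k|W_k|^2\le\frac{32}T\sum_{m=1}^T\sum_k|\tilde z_{k+m}-\tilde z_k|^2\le128S_N+CB.
$$
Using $\langle\tilde e_k,W_k\rangle\le6|\tilde e_k|^2+|W_k|^2/24$, we find that the right-hand side of (19) is at most $12S_N+CB$. The left-hand side is at least $13S_N$. So for all $N\ge T$,
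$$
S_{N-T}\le S_N\le C\big(R^2+S_{N+T}-S_{N-T}\big).
$$

Suppose $S_j>2CR^2$ for some $j$, with this value of $C$. Then $S_{j+2T}\ge(1+1/(2C))S_j$. Repeating the argument shows that $S_N$ grows exponentially, which contradicts $S_N=O(N^3)$. Hence $S_N\le2CR^2$ for all $N$, which is (8).

### A.2 Proof that an energy gives the linear rate

Let $f$ be $\mu$-strongly convex, with $\mu=1/\kappa$. The function $E_k$ is nonnegative and $\mu$-strongly convex, so $E_k(x)\ge(\mu/2)\|x-y\|^2$, where $y$ is its minimizer. Apply this at $x^\star$ and at $x^{k+1}$. For $\eta\in(0,1)$ we get
$$
\tfrac\mu2r_{k+1}^2\le\big(\sqrt{E_k(x^\star)}+\sqrt{\epsilon_k}\big)^2\le\frac{E_k(x^\star)}{1-\eta}+\frac{\epsilon_k}\eta.
$$
We also have $\Delta_{k+1}\ge(\mu/2)r_{k+1}^2$. Substituting both bounds in (7), and using (5), gives
$$
\eta\Delta_{k+1}+\big((1-\eta)\mu+\tfrac\lambda2\big)r_{k+1}^2\le\tfrac\lambda2r_k^2+\tfrac1{2\eta}\|v^k\|^2.
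$$
With $c$ as in (10), define
$$
\Psi_k=\tfrac\lambda2r_{k+1}^2+\tfrac1{c\eta}\Phi_k+\tfrac\eta2\Delta_{k+1},\qquad Q_k=\Delta_k+\Delta_{k+1}+\|v^k\|^2.
$$
Then for $k\ge2$, and some $C_1$ depending only on $\gamma$,
$$
\Psi_{k-1}-\Psi_k\ge(1-\eta)\mu r_{k+1}^2+\tfrac\eta2Q_k,\qquad \Psi_k\le\tfrac\lambda2r_{k+1}^2+\tfrac{C_1}\eta Q_k.
$$
Take $\eta=2\sqrt{C_1\gamma\mu}$, which is less than one for large $\kappa$. It follows that $\Psi_{k-1}\ge(1+\tau)\Psi_k$, with $\tau=2\gamma\mu(1-\eta)$. Since $\Psi_1\le CR^2/\eta$, this proves (3).

### A.3 Details of starting the simplex cycle

For $0\le k<M-1$, let $b_k=-\xi^k-\lambda(\xi^{k+1}-\xi^k)$, and let $b_{M-1}=0$. For a parameter $t>0$, set $w^0=0$ and
$$
w^{k+1}=w^k-\gamma t(M-k),\qquad k=0,\ldots,M-1,
$$
with $w^k=w^M$ thereafter.

Choose offsets $o_k$ so that the lines $t(M-k)w+o_k$ with indices $k$ and $k+1$ cross at $(w^{k+1}+w^{k+2})/2$, for $k=0,\ldots,M-2$. Define
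$$
g(\xi,w)=\max_{0\le k\le M-1}\big(b_k^T\xi+t(M-k)w+o_k\big)
$$
for $w\ge w^M$, and $g=+\infty$ otherwise.

At $w^{k+1}$, line $k$ exceeds every other line by at least $\gamma t^2/2$. So for large $t$, term $k$ attains the maximum at $x^{k+1}=(\xi^{k+1},w^{k+1})$, for $k\le M-1$. We can then take $q^{k+1}=(b_k,t(M-k))$.

Condition (2) holds with $s^k=(\xi^k,0)$ for $k<M-1$, and with the combination in §4.3 for $k=M-1$. For $k\ge M$ the last term and the constraint are active, so we can take $q^{k+1}=0$, and §4.3 applies again.

Finally, $h(\xi,w)\ge\|\xi\|^2/2+tw^M+o_{M-1}$, with equality at $(0,w^M)$. That point is therefore optimal, and $h(x^k)-h^\star\ge\|\xi^k\|^2/2$, a positive constant, for every $k$.
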